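# Quadratically Regularized Bilevel Optimal Transport: Exactness in Finite Dimensions and Sharp Convergence Conditions in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems whose lower level is the Kantorovich problem, and their quadratic regularization with a penalized cost variable. For transport between finite sets, Hillbrecht proved that cluster points of regularized solutions solve the original problem. We strengthen this theorem and extend it to infinite dimensions. In finite dimensions, the regularized solutions are exactly feasible once the regularization parameter $\gamma$ is below an explicit threshold. Their error in the objective is $o(\gamma)$, and we identify a selection principle for their limits. In infinite dimensions, where the existence of recovery sequences was left open by Hillbrecht, Manns, and Meyer, we give necessary and sufficient conditions on the parameters, without assuming uniqueness of optimal plans. For their scheme, with $W^{1,p}$ costs on a $d$-dimensional product domain and objectives that are weak\* continuous in the plan, parameters that work for all data exist if and only if $p>d+\frac12+\sqrt{d^2+\frac14}$. Reweighting the penalty and passing to an envelope of the objective covers all $p>d$ and merely lower semicontinuous objectives.

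## 1 Introduction

Let $\mu_1,\mu_2$ be nonnegative measures of equal mass on compact sets $\Omega_1\subset\mathbb R^{d_1}$ and $\Omega_2\subset\mathbb R^{d_2}$. For a continuous cost $c$ on $\Omega=\Omega_1\times\Omega_2$, the Kantorovich problem reads

$$
\inf_\pi\ \int_\Omega c\,\mathrm d\pi\qquad\text{s.t.}\quad \pi\in\Pi(\mu_1,\mu_2),\tag{K}
$$

where $\Pi(\mu_1,\mu_2)$ is the set of nonnegative measures with marginals $\mu_1$ and $\mu_2$. The series [5, 6, 7] studies the bilevel problem

$$
\inf_{\pi,\mu_1}\ \mathcal J(\pi,\mu_1)\qquad\text{s.t.}\quad \pi\text{ solves (K) w.r.t. }\mu_1,\ \mu_2^{\mathrm d},\ c_{\mathrm d},\tag{BK}
$$

with a given target $\mu_2^{\mathrm d}$ and a given cost $c_{\mathrm d}$. A typical application is the identification of a source marginal from partial observations of the plan.

In that series, the quadratic term $\frac\gamma2\|\pi\|^2$ from [9] is added to (K), which makes the plan unique. The cost then becomes an additional upper-level variable whose distance to $c_{\mathrm d}$ is penalized. The question is whether the regularized solutions approximate solutions to (BK) as $\gamma\to0$. The difficulty is that (K) may have many solutions, and the regularization may favor a different one than $\mathcal J$ does.

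For finite sets $\Omega_1,\Omega_2$, the main result of [7] (Theorem 2.10 and Corollary 2.12) states that every cluster point of regularized solutions is optimal. Its proof recovers an optimal plan $\pi^*$ by means of the cost $c_{\mathrm d}-\gamma\pi^*$. This cost is not available when $\pi^*$ is a general measure. In infinite dimensions, [6, Corollary 3.4] reduces the question to the existence of a recovery sequence. Such a sequence is obtained there under additional assumptions on the data, and the general case is left open.

We improve the theorem of [7] in two ways. First, in its own setting, we show that for $\gamma$ below an explicit threshold the regularized problem *is* the original one with an explicit term of order $\gamma$ added to the objective (Theorem 2.2). This yields exact feasibility, a first-order expansion of the optimal value, and exact optimality for almost every cost.

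Second, we remove the restriction to finite sets. The scheme of [6] mollifies the marginals at a scale $\delta$ and uses the penalty $\frac1{p\gamma}\|c-c_{\mathrm d}\|^p_{W^{1,p}}$, where $p>d:=d_1+d_2$. For objectives that are weak\* continuous in $\pi$, we prove that its cluster points are optimal for all data if and only if

$$
\delta^{\,p-d}=O(\gamma)\qquad\text{and}\qquad\gamma=o\big(\delta^{\,dp/(p-1)}\big).\tag{1.1}
$$

In particular, the rule $\gamma=o(\delta^d)$ of [6] does not suffice by itself. Condition (1.1) is a special case of Theorem 3.8, which allows any penalty weight and also settles the case of jointly continuous objectives. The merely lower semicontinuous objectives allowed in [7] cannot be handled by any choice of parameters, but Theorem 4.1 covers them by means of an envelope.

Several earlier ideas are related to ours. For a single linear program, exactness of small quadratic perturbations goes back to [10], and the threshold is determined in [4]. For exact penalization of bilevel problems with a linear lower level, see [11]. Bilevel problems can also be stabilized by admitting approximately optimal lower-level solutions [8, 13], whereas here the lower level is solved exactly. We pass from approximate to exact solutions with the Brøndsted–Rockafellar principle [3].

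The paper is organized as follows. Section 2 treats the finite-dimensional problem. Section 3 constructs recovery sequences in infinite dimensions and proves that the resulting conditions are necessary. Section 4 deals with lower semicontinuous objectives. Throughout, "solution" means global solution.

## 2 The Bilevel Hitchcock Problem

In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius scalar product and norm, and $\mathbf 1$ is the vector of ones. For $\gamma\ge0$, consider

$$
\inf_{\pi\in\mathbb R^{n_1\times n_2}}\ \langle c,\pi\rangle+\frac\gamma2\|\pi\|^2\qquad\text{s.t.}\quad\pi\ge0,\quad\pi\mathbf 1=\mu_1,\quad\pi^\top\mathbf 1=\mu_2^{\mathrm d},\tag{H$_\gamma$}
$$

where $\mu_2^{\mathrm d}\geq0$ is nonzero. The bilevel problem of [7] and its regularization are

$$
\inf_{\pi,\mu_1}\ \mathcal J(\pi,\mu_1)\qquad\text{s.t.}\quad\pi\text{ solves }(\mathrm H_0)\text{ w.r.t. }\mu_1,\ c_{\mathrm d},\tag{BH}
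$$

$$
\inf_{\pi,\mu_1,c}\ \mathcal J(\pi,\mu_1)+\frac1{2\gamma}\|c-c_{\mathrm d}\|^2\qquad\text{s.t.}\quad\pi\text{ solves }(\mathrm H_\gamma)\text{ w.r.t. }\mu_1,\ c.\tag{BH$_\gamma$}
$$

We assume that $\mathcal J$ is lower semicontinuous, takes values in $\mathbb R\cup\{+\infty\}$, and is finite at some feasible point of (BH). The boundedness assumption of [7] is not needed.

Since $\mu_1=\pi\mathbf 1$ at feasible points, we work with $j(\pi):=\mathcal J(\pi,\pi\mathbf 1)$ on the compact set

$$
X:=\{\pi\ge0:\pi^\top\mathbf 1=\mu_2^{\mathrm d}\}.
$$

Every $\pi\in X$ satisfies $\|\pi\|\le m:=\|\mu_2^{\mathrm d}\|_2$. Let $F\subset X$ be the set of plans that are feasible for (BH), and put

$$
v:=\inf_Fj,\qquad D:=v-\min_Xj\in[0,\infty).
$$

### 2.1 Elimination of the Cost Variable

The cone of feasible directions of the lower-level problem at $\pi\in X$ is

$$
\mathcal C(\pi):=\{z:\ z\mathbf 1=0,\ z^\top\mathbf 1=0,\ z_{i_1,i_2}\ge0\text{ whenever }\pi_{i_1,i_2}=0\}.
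$$

By convexity, $\pi$ solves $(\mathrm H_\gamma)$ w.r.t. $\pi\mathbf 1$ and $c$ if and only if

$$
\langle c+\gamma\pi,z\rangle\ge0\qquad\text{for all }z\in\mathcal C(\pi).\tag{2.1}
$$

For $\pi\in F$, we define

$$
R(\pi):=\max\{-\langle\pi,z\rangle:\ z\in\mathcal C(\pi),\ \langle c_{\mathrm d},z\rangle=0,\ \|z\|\le1\}\in[0,m].
$$

This is the rate of steepest descent of $\frac12\|\cdot\|^2$ within the set of optimal plans having the marginals of $\pi$. It vanishes exactly when $\pi$ has minimal norm in that set. If $\pi_k\to\pi$ in $X$, then $\mathcal C(\pi)\subset\mathcal C(\pi_k)$ for large $k$. Hence $F$ is compact and $R$ is lower semicontinuous on $F$.

A *cycle matrix* has entries $+1$ and $-1$ alternating along a cycle of the complete bipartite graph, and zeros elsewhere. By flow decomposition [2, Section 3.5], every $z$ with vanishing row and column sums is a positive combination of cycle matrices whose nonzero entries have the signs of the corresponding entries of $z$. If $z\in\mathcal C(\pi)$, these cycle matrices also belong to $\mathcal C(\pi)$. We set

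$$
\kappa:=\min\Big\{\frac{|\langle c_{\mathrm d},\zeta\rangle|}{\|\zeta\|}:\ \zeta\text{ a cycle matrix},\ \langle c_{\mathrm d},\zeta\rangle\ne0\Big\},\qquad\gamma_0:=\frac{\kappa^2}{2(D+\kappa m)}.
$$

If there is no such cycle matrix, then $F=X$, and we set $\kappa=\gamma_0=\infty$.

**Lemma 2.1.** *For $\pi\in X$ and $\gamma>0$, there is a unique cost $\hat c_\gamma(\pi)$ closest to $c_{\mathrm d}$ among those satisfying (2.1). If $\gamma m\le\kappa$, then*

$$
\|\hat c_\gamma(\pi)-c_{\mathrm d}\|=\gamma R(\pi)\quad\text{for }\pi\in F,\qquad\|\hat c_\gamma(\pi)-c_{\mathrm d}\|\ge\kappa-\gamma m\quad\text{for }\pi\in X\setminus F.
$$

*Proof.* The costs satisfying (2.1) form a translate of the dual cone of $\mathcal C(\pi)$. Thus the closest one is unique, and Moreau's decomposition gives

$$
\|\hat c_\gamma(\pi)-c_{\mathrm d}\|=\max\{-\langle c_{\mathrm d}+\gamma\pi,z\rangle:\ z\in\mathcal C(\pi),\ \|z\|\le1\}.\tag{2.2}
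$$

If $\pi\notin F$, some $z\in\mathcal C(\pi)$ has $\langle c_{\mathrm d},z\rangle<0$. The same then holds for a cycle matrix $\zeta\in\mathcal C(\pi)$. Inserting $\zeta/\|\zeta\|$ into (2.2) gives the bound $\kappa-\gamma m$.

Let $\pi\in F$. The maximum in (2.2) is clearly at least $\gamma R(\pi)$. For the converse, decompose $z\in\mathcal C(\pi)$ with $\|z\|\le1$ into cycle matrices. All of them have nonnegative cost, so $z=z^0+z^+$, where $z^0$ collects those of zero cost and $z^+$ those of positive cost. A cycle matrix $\zeta$ of positive cost satisfies

$$
\langle c_{\mathrm d}+\gamma\pi,\zeta\rangle\ge(\kappa-\gamma m)\|\zeta\|\ge0.
$$

The agreement of signs implies $\|z^0\|\le\|z\|$. Therefore $-\langle c_{\mathrm d}+\gamma\pi,z\rangle\le-\gamma\langle\pi,z^0\rangle\le\gamma R(\pi)$. ∎

### 2.2 Exactness of the Regularized Bilevel Problem

Let $R_*\le m$ be the minimum of $R$ on the compact set $\operatorname{argmin}_Fj$.

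**Theorem 2.2.** *Let $0<\gamma<\gamma_0$. A triple $(\pi_\gamma,\mu_{1,\gamma},c_\gamma)$ solves $(\mathrm{BH}_\gamma)$ if and only if $\mu_{1,\gamma}=\pi_\gamma\mathbf 1$, $c_\gamma=\hat c_\gamma(\pi_\gamma)$, and $\pi_\gamma$ solves*

$$
\min_{\pi\in F}\ j(\pi)+\frac\gamma2R(\pi)^2.\tag{2.3}
$$

*Solutions exist and have the following properties.*

1. *The point $(\pi_\gamma,\mu_{1,\gamma})$ is feasible for* (BH), *and*
$$0\le j(\pi_\gamma)-v\le\frac\gamma2R_*^2,\qquad\|c_\gamma-c_{\mathrm d}\|\le\gamma R_*.$$
2. *As $\gamma\to0$, we have $j(\pi_\gamma)=v+o(\gamma)$ and $\min(\mathrm{BH}_\gamma)=v+\frac\gamma2R_*^2+o(\gamma)$. Every cluster point of $(\pi_\gamma)$ minimizes $R$ among the solutions to* (BH).
3. *If $R_*=0$, then $(\pi_\gamma,\mu_{1,\gamma})$ solves* (BH) *and $c_\gamma=c_{\mathrm d}$.*

*Proof.* Minimizing over $c$ first reduces $(\mathrm{BH}_\gamma)$ to the minimization of $j(\pi)+\frac1{2\gamma}\|\hat c_\gamma(\pi)-c_{\mathrm d}\|^2$ over $X$. Since $\gamma<\gamma_0$, we have $\gamma m<\kappa$, and Lemma 2.1 applies. On $F$, the reduced objective is that of (2.3), and it attains a minimum of at most $v+\frac\gamma2m^2$. On $X\setminus F$, it is at least

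$$
v-D+\frac{(\kappa-\gamma m)^2}{2\gamma}>v+\frac\gamma2m^2,
$$

where the strict inequality is equivalent to $\gamma<\gamma_0$. This proves existence and the characterization.

Comparing $\pi_\gamma$ with a solution to (BH) at which $R=R_*$ gives

$$
0\le j(\pi_\gamma)-v\le\frac\gamma2\big(R_*^2-R(\pi_\gamma)^2\big).\tag{2.4}
$$

In particular, $R(\pi_\gamma)\le R_*$, and assertions 1 and 3 follow.

By lower semicontinuity, any cluster point $\bar\pi$ minimizes $j$ on $F$. Along the corresponding subsequence,

$$
R_*\le R(\bar\pi)\le\liminf R(\pi_\gamma)\le R_*.
$$

Hence $R(\bar\pi)=R_*$ and, by compactness, $R(\pi_\gamma)\to R_*$. Assertion 2 now follows from (2.3) and (2.4). ∎

**Remark 2.3.**

- Theorem 2.2 contains the cluster point theorem of [7]. It also improves the estimate $\|c_\gamma-c_{\mathrm d}\|=O(\sqrt\gamma)$ from the proof of [7, Lemma 2.9] to $O(\gamma)$.
- If no cycle matrix has zero cost, which holds for almost every $c_{\mathrm d}$, then $R\equiv0$. The two problems then have the same solutions $(\pi,\mu_1)$ for all $\gamma<\gamma_0$.
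- The bound $R_*\le m$ is asymptotically sharp. Take $n_1=n_2=n$, $c_{\mathrm d}=0$, $\mu_2^{\mathrm d}=\mathbf 1$, and $j(\pi)=\|\pi-I\|^2$. The projection of $-I$ onto $\mathcal C(I)$ is $\frac1n\mathbf 1\mathbf 1^\top-I$, so $R_*^2=n-1$, whereas $m^2=n$.

## 3 The Bilevel Kantorovich Problem

We adopt the setting of [6]. Let $d_1,d_2\ge1$, and let $\Omega$ be the closure of a bounded open set with Lipschitz boundary. Fix $\rho>0$ such that each of the sets

$$
K_i:=\{x\in\Omega_i:\operatorname{dist}(x,\partial\Omega_i)\ge\rho\}
$$

has at least two points. In (BK), $\mu_1$ ranges over the set $\mathfrak P(K_1)$ of probability measures on $K_1$. The data are $\mu_2^{\mathrm d}\in\mathfrak P(K_2)$ and $c_{\mathrm d}\in W:=W^{1,p}(\Omega)$, where $d<p<\infty$. An *objective* is a real-valued functional $\mathcal J$ on $\mathfrak M(\Omega)\times\mathfrak M(\Omega_1)$ that is weak\* lower semicontinuous and bounded on bounded sets. Weak\* notions are understood sequentially, and $B(x,r)$ denotes a closed ball.

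For $\delta\in(0,\rho]$, let $\varphi_i^\delta$ be the standard mollifier supported in $B(0,\delta)\subset\mathbb R^{d_i}$, and put

$$
\mathcal T_i^\delta\mu:=\varphi_i^\delta*\mu+\frac\delta{|\Omega_i|}.
$$

Let $\Pi^\delta(\mu_1)$ be the set of nonnegative functions in $L^2(\Omega)$ with marginals $\mathcal T_1^\delta\mu_1$ and $\mathcal T_2^\delta\mu_2^{\mathrm d}$. It is nonempty, closed, and convex, and its elements have mass $1+\delta$. The regularized plan

$$
\mathcal S_\gamma^\delta(c,\mu_1):=\operatorname*{argmin}_{\pi\in\Pi^\delta(\mu_1)}\ \langle c,\pi\rangle+\frac\gamma2\|\pi\|_{L^2}^2
$$

is the $L^2$ projection of $-c/\gamma$ onto this set. For positive null sequences $\gamma_k,\delta_k,\sigma_k$ with $\delta_k\le\rho$, we write $\mathcal S_k:=\mathcal S_{\gamma_k}^{\delta_k}$ and consider

$$
\begin{aligned}\inf_{\pi,\mu_1,c}\quad&\mathcal J(\pi,\mu_1)+\frac1{p\sigma_k}\|c-c_{\mathrm d}\|_W^p\\ \text{s.t.}\quad&\mu_1\in\mathfrak P(K_1),\quad c\in W,\quad\pi=\mathcal S_k(c,\mu_1).\end{aligned}\tag{BK$_k$}
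$$

The scheme of [6] is the case $\sigma_k=\gamma_k$. Both (BK) and $(\mathrm{BK}_k)$ have solutions for every objective by [6, Propositions 2.2 and 2.7]; for general $\sigma_k$, apply the latter result to $(\sigma_k/\gamma_k)\mathcal J$. We denote the optimal values by $v$ and $v_k$.

**Definition 3.1.** Let $\mathfrak J_1$ be the class of objectives that are weak\* continuous in $\pi$ for each fixed $\mu_1$. Let $\mathfrak J_2\subset\mathfrak J_1$ be the class of jointly weak\* continuous objectives.

The parameters $(\gamma_k,\delta_k,\sigma_k)_k$ are *admissible* for a class if the following holds for all $\mathcal J$ in that class, all $\mu_2^{\mathrm d}$, and all $c_{\mathrm d}$: whenever $(\pi_k,\mu_{1,k},c_k)$ solves $(\mathrm{BK}_k)$ for each $k$, every weak\* cluster point of $(\pi_k,\mu_{1,k})$ solves (BK).

We collect some standard facts. Put $s:=1-d/p\in(0,1)$. The space $W$ embeds continuously into $C^{0,s}(\Omega)$, and compactly and densely into $C(\Omega)$; see [1]. Therefore

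$$
\|\theta\|_*:=\sup\{\langle h,\theta\rangle:\|h\|_W\le1\}
$$

metrizes weak\* convergence on bounded sets of measures. Since smooth functions are dense in $W$, the modulus of continuity $\omega$ of $c_{\mathrm d}$ satisfies

$$
\omega(t)=o(t^s)\qquad\text{as }t\to0.\tag{3.1}
$$

Finally, $\mathcal T_i^{\delta_k}\mu_k-\mu_k\rightharpoonup^*0$ for any $\mu_k\in\mathfrak P(K_i)$, by uniform continuity of the test functions. Thus, if $\pi_k\in\Pi^{\delta_k}(\mu_{1,k})$ and $\pi_k\rightharpoonup^*\pi$, then $\mu_{1,k}$ converges weakly\* to the first marginal of $\pi$, and the second marginal of $\pi$ is $\mu_2^{\mathrm d}$.

The letter $C$ denotes constants that depend only on the setting and the data. For the sufficient conditions in the class $\mathfrak J_2$, and only there, we assume

$$
|K_1\cap B(x,r)|\ge r^{d_1}/C\qquad\text{for all }x\in K_1,\ r\in(0,1].\tag{3.2}
$$

This holds, for instance, if $K_1$ is convex with nonempty interior.

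### 3.1 Smoothed Plans and Feasibility of Cluster Points

Let $(\pi,\mu_1)$ be feasible for (BK). By Kantorovich duality [14, Proposition 1.11 and Theorem 1.39], there are potentials $\alpha_i\in C(\Omega_i)$, each the $c_{\mathrm d}$-transform of the other, such that the *slack*

$$
g(x,y):=c_{\mathrm d}(x,y)-\alpha_1(x)-\alpha_2(y)
$$

is nonnegative and vanishes on $\operatorname{supp}\pi$. The potentials inherit the modulus $\omega$. Hence $g$ has modulus $3\omega$, and $0\le g\le6\|c_{\mathrm d}\|_\infty$. Moreover,

$$
\langle c_{\mathrm d},\theta-\theta'\rangle=\langle g,\theta-\theta'\rangle\quad\text{whenever $\theta$ and $\theta'$ have the same marginals.}\tag{3.3}
$$

We abbreviate

$$
\eta:=\omega(2\delta)+\delta+\gamma\delta^{-d},\qquad\eta(r):=\omega(r+2\delta)+\delta+\gamma r^{-d_1}\delta^{-d_2},
$$

and write $\eta_k$ and $\eta_k(r)$ when $(\gamma,\delta)=(\gamma_k,\delta_k)$.

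**Lemma 3.2.** *Let $(\pi,\mu_1)$ be feasible for* (BK), *with slack $g$.*

1. *There is $\theta\in\Pi^\delta(\mu_1)$ with $\|\theta-\pi\|_*\le C\delta^s$ and $\langle g,\theta\rangle+\frac\gamma2\|\theta\|_{L^2}^2\le C\eta$.*
2. *If (3.2) holds and $r\in(0,1]$, there are $\mu_1^r\in\mathfrak P(K_1)$ and $\theta\in\Pi^\delta(\mu_1^r)$ with $\|\theta-\pi\|_*\le C(r+\delta)^s$ and $\langle g,\theta\rangle+\frac\gamma2\|\theta\|_{L^2}^2\le C\eta(r)$.*

*Proof.* The function $\theta:=(\varphi_1^\delta\otimes\varphi_2^\delta)*\pi+\delta/|\Omega|$ belongs to $\Pi^\delta(\mu_1)$. It arises from $\pi$ by moving mass a distance of at most $2\delta$ and adding mass $\delta$. Hence

$$
\|\theta-\pi\|_*\le C\delta^s,\qquad\langle g,\theta\rangle\le3\omega(2\delta)+C\delta.
$$

Also, $\|\theta\|_{L^2}^2\le(1+\delta)\|\theta\|_\infty\le C\delta^{-d}$. This proves the first assertion.

For the second, let $u_\xi$ be the uniform probability density on $K_1\cap B(\xi,r)$. By (3.2), $u_\xi\le Cr^{-d_1}$. Put $\mu_1^r:=\int u_\xi\,\mathrm d\mu_1(\xi)$ and

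$$
\theta(x,y):=\int(\varphi_1^\delta*u_\xi)(x)\,\varphi_2^\delta(y-\zeta)\,\mathrm d\pi(\xi,\zeta)+\frac\delta{|\Omega|}.
$$

Then $\theta\in\Pi^\delta(\mu_1^r)$, mass is moved by at most $r+2\delta$, and $\|\theta\|_\infty\le Cr^{-d_1}\delta^{-d_2}$. The estimates follow as before. ∎

The first assertion of the next lemma is the feasibility result of [6, Section 3.1]. We include a short proof.

**Lemma 3.3.** *Assume $\gamma_k\delta_k^{-d}\to0$.*

1. *If $(\pi_k,\mu_{1,k},c_k)$ is feasible for $(\mathrm{BK}_k)$ and $c_k\to c_{\mathrm d}$ uniformly, then every weak\* cluster point $(\bar\pi,\bar\mu_1)$ of $(\pi_k,\mu_{1,k})$ is feasible for* (BK).
2. *If $\limsup v_k\le v$, then $v_k\to v$, and all weak\* cluster points of solutions to $(\mathrm{BK}_k)$ solve* (BK).

*Proof.* Pass to a subsequence converging to $(\bar\pi,\bar\mu_1)$, so that $\bar\mu_1\in\mathfrak P(K_1)$ and $\bar\pi\in\Pi(\bar\mu_1,\mu_2^{\mathrm d})$. Apply Lemma 3.2(1) to an optimal plan between $\mu_{1,k}$ and $\mu_2^{\mathrm d}$, obtaining $g_k$ and $\theta_k$. The lower-level optimality of $\pi_k$ and (3.3) give

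$$
0\le\langle g_k,\pi_k\rangle\le C\eta_k+2(1+\rho)\|c_k-c_{\mathrm d}\|_\infty\to0.
$$

By the Arzelà–Ascoli theorem, a subsequence of $(g_k)$ converges uniformly to some $g\ge0$, and $\langle g,\bar\pi\rangle=0$. For every $\pi'\in\Pi(\bar\mu_1,\mu_2^{\mathrm d})$,

$$
\langle c_{\mathrm d},\pi'-\bar\pi\rangle=\langle g_k,\pi'-\bar\pi\rangle\to\langle g,\pi'\rangle\ge0.
$$

This proves the first assertion.

For solutions to $(\mathrm{BK}_k)$, the boundedness of $\mathcal J$ gives $\|c_k-c_{\mathrm d}\|_W^p\le C\sigma_k$, so the first assertion applies. Along any convergent subsequence,

$$
v\le\mathcal J(\bar\pi,\bar\mu_1)\le\liminf v_k\le\limsup v_k\le v.
$$

Weak\* compactness completes the proof. ∎

### 3.2 Construction of Recovery Sequences

The smoothed plans are only approximately optimal for the regularized lower level. The following version of the Brøndsted–Rockafellar principle [3] provides a nearby plan that is exactly optimal for a nearby cost. Its estimate has no further dependence on $\gamma$ or $\delta$.

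**Lemma 3.4.** *Let $E(\pi):=\langle c_{\mathrm d},\pi\rangle+\frac\gamma2\|\pi\|_{L^2}^2$, and let $\theta\in\Pi^\delta(\mu_1)$ satisfy $E(\theta)\le\min_{\Pi^\delta(\mu_1)}E+a$. For every $b>0$, there is $c\in W$ with*

$$
\|c-c_{\mathrm d}\|_W\le b,\qquad\|\mathcal S_\gamma^\delta(c,\mu_1)-\theta\|_*\le a/b.
$$

*Proof.* For $h\in W$, write $\pi_h:=\mathcal S_\gamma^\delta(c_{\mathrm d}+h,\mu_1)$ and

$$
\Phi(h):=\min_{\pi\in\Pi^\delta(\mu_1)}\big(E(\pi)+\langle h,\pi-\theta\rangle\big)=E(\pi_h)+\langle h,\pi_h-\theta\rangle.
$$

As an infimum of continuous affine functions, $\Phi$ is weakly upper semicontinuous. Since $W$ is reflexive, $\Phi$ has a maximizer $h$ on the closed ball of radius $b$.

Let $h'$ lie in this ball, and put $h_t:=h+t(h'-h)$ for $t\in(0,1]$. Then

$$
\Phi(h)\ge\Phi(h_t)\ge\Phi(h)+t\langle h'-h,\pi_{h_t}-\theta\rangle.
$$

Projections are continuous, so $\pi_{h_t}\to\pi_h$ in $L^2$ as $t\to0$. It follows that $\langle h'-h,\pi_h-\theta\rangle\le0$. Taking the supremum over $h'$ and using $\Phi(h)\le E(\theta)$ yields

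$$
b\|\pi_h-\theta\|_*\le\langle h,\pi_h-\theta\rangle\le E(\theta)-E(\pi_h)\le a.
$$

Thus $c=c_{\mathrm d}+h$ has the required properties. ∎

**Proposition 3.5.** *Let $(\pi^*,\mu_1^*)$ be feasible for* (BK), *and let $b>0$.*

1. *There is $c\in W$ with $\|c-c_{\mathrm d}\|_W\le b$ and*
$$\|\mathcal S_\gamma^\delta(c,\mu_1^*)-\pi^*\|_*\le C(\delta^s+\eta/b).$$
2. *If (3.2) holds and $r\in(0,1]$, there are $\mu_1\in\mathfrak P(K_1)$ and $c\in W$ with $\|c-c_{\mathrm d}\|_W\le b$ and*
$$\|\mathcal S_\gamma^\delta(c,\mu_1)-\pi^*\|_*\le C\big((r+\delta)^s+\eta(r)/b\big).$$

*Proof.* Take $\theta$ from the corresponding part of Lemma 3.2. For every nonnegative $\theta'\in L^2(\Omega)$ with the same marginals, (3.3) and $g\ge0$ give

$$
E(\theta)-E(\theta')\le\langle g,\theta\rangle+\frac\gamma2\|\theta\|_{L^2}^2.
$$

Now apply Lemma 3.4 with $a=C\eta$ or $a=C\eta(r)$, respectively, and use the triangle inequality. ∎

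### 3.3 An Obstruction to Recovery

We next bound from below the change of cost that any recovery sequence requires. Choose $a_0\ne a_1$ in $K_1$ and $b_0\ne b_1$ in $K_2$. Writing $[z]$ for the Dirac measure at $z$, put

$$
\pi^\circ:=\tfrac12[(a_0,b_0)]+\tfrac12[(a_1,b_1)],
$$

and denote its marginals by $\mu_1^\circ$ and $\mu_2^\circ$. Fix $r_0>0$ with $2r_0<\min\{|a_0-a_1|,|b_0-b_1|\}$, and define

$$
U_i:=\Omega_1\cap B(a_i,r_0),\qquad Q_{ij}:=U_i\times\big(\Omega_2\cap B(b_j,r_0)\big),\qquad i,j\in\{0,1\}.
$$

Let $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal $1$ on $Q_{00}$ and $0$ on the other three blocks. A *profile* is a continuous nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that

$$
c_\psi(z):=\chi(z)\,\psi\big(|z-(a_0,b_0)|\big)
$$

belongs to $W$. The plan $\pi^\circ$ is optimal for every such cost, because $c_\psi\ge0$ and $\langle c_\psi,\pi^\circ\rangle=0$.

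**Lemma 3.6.** *There are constants $C_0,\beta>0$, depending only on the domains, $\rho$, and the mollifiers, with the following property. Let $\mu_2^{\mathrm d}=\mu_2^\circ$, let $(\pi_k,\mu_{1,k},c_k)$ be feasible for $(\mathrm{BK}_k)$, and assume $\pi_k\rightharpoonup^*\pi^\circ$. For a profile $\psi$, put $e_k:=\|c_k-c_\psi\|_\infty$. Then, for all large $k$,*

- (a) $\psi(\beta\delta_k)\le C_0e_k$;
- (b) $\min\{\psi(r),\ \gamma_kr^{-d_1}\delta_k^{-d_2}\}\le C_0e_k$ *for all* $r>0$;
- (c) $\gamma_k\delta_k^{-d}\le C_0e_k$, *provided that* $\|\mu_{1,k}-\mu_1^\circ\|_{\mathfrak M}\le\frac18$.

*Proof.* We omit the index $k$ and assume $\delta\le r_0$. The idea is to test the optimality of $\pi$ by exchanging the destinations of the two diagonal blocks.

Let $V_j:=B(b_j,\delta)\subset\Omega_2$. There is $M\ge1$, independent of $\delta$, such that $\mathcal T_2^\delta\mu_2^\circ\le M/|V_0|$. Define

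$$
u_j(x):=\int_{V_j}\pi(x,y)\,\mathrm dy,\qquad G_i:=\{x\in U_i:6Mu_{1-i}(x)\le u_i(x)\},\qquad m_i:=\pi(G_i\times V_i).
$$

Weak\* convergence gives $\pi(Q_{ii})\to\frac12$ and $\pi(Q_{i,1-i})\to0$. By the second marginal constraint, the part of $Q_{ii}$ outside $U_i\times V_i$ has mass at most $\delta$. By the definition of $G_i$,

$$
\pi\big((U_i\setminus G_i)\times V_i\big)\le6M\,\pi(Q_{i,1-i}).
$$

Hence $m_i\to\frac12$, and we may assume $m_0,m_1\ge\frac13$.

Let $\nu_i$ be the restriction of $\pi/m_i$ to $G_i\times V_i$. Its first marginal $f_i$ equals $u_i/m_i$ on $G_i$ and vanishes elsewhere. Its second marginal $q_i$ is supported in $V_i$ and bounded by $3M/|V_0|$. The function

$$
w:=f_0\otimes q_1+f_1\otimes q_0-\nu_0-\nu_1\in L^2(\Omega)
$$

has zero marginals, and $\pi+w/3\ge0$. The optimality of $\pi$ therefore implies $\langle c+\gamma\pi,w\rangle\ge0$.

The definition of $G_i$ and the Cauchy–Schwarz inequality give

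$$
\langle\pi,f_i\otimes q_{1-i}\rangle\le\frac{3M}{|V_0|m_i}\int_{G_i}u_iu_{1-i}\le\frac1{2|V_0|m_i}\int_{G_i}u_i^2\le\frac1{2m_i}\int_{G_i\times V_i}\pi^2=\frac12\langle\pi,\nu_i\rangle.
$$

Thus $\langle\pi,w\rangle\le-\frac12\langle\pi,\nu_0\rangle\le-\frac16\|\nu_0\|_{L^2}^2$. Since $\langle c_\psi,w\rangle=-\langle c_\psi,\nu_0\rangle$ and $\|w\|_{L^1}\le4$, we obtain

$$
\langle c_\psi,\nu_0\rangle+\frac\gamma6\|\nu_0\|_{L^2}^2\le4e.\tag{3.4}
$$

For (a), take $\beta:=(6M)^{-1/d_2}$. The bound on $q_0$ shows that $\nu_0(\{|y-b_0|\le\beta\delta\})\le\frac12$. Hence (3.4) gives $\psi(\beta\delta)\le8e$.

For (b), suppose first that $\nu_0(\{|x-a_0|>r\})\ge\frac12$. Then (3.4) gives $\psi(r)\le8e$. Otherwise,

$$
\frac14\le\nu_0\big(B(a_0,r)\times V_0\big)^2\le|B(a_0,r)|\,|V_0|\,\|\nu_0\|_{L^2}^2,
$$

and (3.4) gives $\gamma r^{-d_1}\delta^{-d_2}\le C_0e$.

For (c), note that $\varphi_1^\delta*\mu_1^\circ$ vanishes on $U_0\setminus B(a_0,\delta)$. Consequently,

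$$
\nu_0(\{|x-a_0|>\delta\})\le3\big(\|\mu_1-\mu_1^\circ\|_{\mathfrak M}+\delta\big)<\tfrac12
$$

for large $k$. The second case in the proof of (b) thus applies with $r=\delta$. ∎

The following lemma supplies costs for which (3.1) is nearly attained.

**Lemma 3.7.** *Let $r_k,t_k>0$ satisfy $r_k\to0$ and $t_k/r_k^s\to0$. Then there is a profile $\psi$ with $\psi(r_k)\ge t_k$ for infinitely many $k$.*

*Proof.* Choose an infinite set $I$ with $\sum_{k\in I}t_kr_k^{-s}<\infty$, and put

$$
\psi(t):=\sum_{k\in I}t_k\min\{t/r_k,1\}.
$$

The series converges uniformly, and $\psi(r_k)\ge t_k$ for $k\in I$. The gradient of $z\mapsto\min\{|z|/r,1\}$ has $L^p(\mathbb R^d)$ norm $|B(0,1)|^{1/p}r^{-s}$. The series of gradients therefore converges in $L^p$, which shows $c_\psi\in W$. ∎

### 3.4 Approximation of Bilevel Solutions

Consider the following conditions on the parameters:

$$
\gamma_k\delta_k^{-d}\to0,\tag{A}
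$$

$$
\delta_k^{\,p-d}=O(\sigma_k),\tag{B}
$$

$$
\gamma_k\delta_k^{-d}=o\big(\sigma_k^{1/p}\big),\tag{C}
$$

$$
\gamma_k\delta_k^{-d_2}=O\big(\sigma_k^{1/p+d_1/(p-d)}\big).\tag{C$'$}
$$

**Theorem 3.8.**

1. *The parameters are admissible for $\mathfrak J_1$ if and only if* (B) *and* (C) *hold.*
2. *Admissibility for $\mathfrak J_2$ implies* (A), (B), *and* (C′). *Under (3.2), these three conditions are also sufficient.*
3. *If only Lipschitz continuous costs $c_{\mathrm d}$ are allowed in Definition 3.1, the parameters are admissible for $\mathfrak J_1$ if and only if $\delta_k^p=o(\sigma_k)$ and* (C) *hold.*

*Under each set of sufficient conditions, we also have $v_k\to v$.*

*Proof.* Put $\tau_k:=\sigma_k^{1/p}$ and $\ell_k:=\sigma_k^{1/(p-d)}$, so that $\tau_k=\ell_k^s$. Condition (B) reads $\delta_k=O(\ell_k)$, and (C′) reads $\gamma_k\ell_k^{-d_1}\delta_k^{-d_2}=O(\tau_k)$.

*Sufficiency.* Condition (A) holds in all three cases. By Lemma 3.3, it suffices to show $\limsup v_k\le v$. Let $(\pi^*,\mu_1^*)$ solve (BK).

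In case 1, conditions (B) and (C) together with (3.1) imply $\eta_k=o(\tau_k)$. In case 3, the same follows from $\omega(t)\le Ct$. Apply Proposition 3.5(1) with $b=\sqrt{\eta_k\tau_k}$. We obtain feasible points $(\pi_k^*,\mu_1^*,c_k^*)$ with

$$
\|\pi_k^*-\pi^*\|_*\le C\Big(\delta_k^s+\sqrt{\eta_k/\tau_k}\Big)\to0,\qquad\frac{\|c_k^*-c_{\mathrm d}\|_W^p}{\sigma_k}\le\Big(\frac{\eta_k}{\tau_k}\Big)^{p/2}\to0.
$$

The continuity of $\mathcal J(\cdot,\mu_1^*)$ gives $\limsup v_k\le v$.

In case 2, conditions (B) and (C′) together with (3.1) give, for every fixed $N\geq1$,

$$
\limsup_{k\to\infty}\frac{\eta_k(N\ell_k)}{\tau_k}\le N^{-d_1}\sup_k\frac{\gamma_k\ell_k^{-d_1}\delta_k^{-d_2}}{\tau_k}<\infty.
$$

A diagonal argument yields $r_k\to0$ with $\eta_k(r_k)=o(\tau_k)$. Proposition 3.5(2), with $b=\sqrt{\eta_k(r_k)\tau_k}$, provides feasible points $(\pi_k^*,\mu_{1,k}^*,c_k^*)$ with vanishing penalty and $\pi_k^*\rightharpoonup^*\pi^*$. It follows that $\mu_{1,k}^*\rightharpoonup^*\mu_1^*$, and joint continuity gives $\limsup v_k\le v$.

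*Necessity of all conditions except* (A). For a profile $\psi$ and $\varepsilon\in(0,\frac18]$, consider the test problems with $\mu_2^{\mathrm d}=\mu_2^\circ$, $c_{\mathrm d}=c_\psi$, and one of the objectives

$$
\mathcal J_\varepsilon:=\varepsilon\min\{1,\|\pi-\pi^\circ\|_*\}\in\mathfrak J_2,\qquad\mathcal J_\varepsilon':=\mathcal J_\varepsilon+\|\mu_1-\mu_1^\circ\|_{\mathfrak M}\in\mathfrak J_1.\tag{3.5}
$$

In both cases, $(\pi^\circ,\mu_1^\circ)$ is the only solution to (BK). Admissibility therefore forces $\pi_k\rightharpoonup^*\pi^\circ$ for the regularized solutions.

Comparison with $(\mathcal S_k(c_\psi,\mu_1^\circ),\mu_1^\circ,c_\psi)$ gives $v_k\le\varepsilon$. Hence

$$
e_k=\|c_k-c_\psi\|_\infty\le C\varepsilon^{1/p}\tau_k,
$$

with $C$ independent of $\varepsilon$. For $\mathcal J_\varepsilon'$, we also obtain $\|\mu_{1,k}-\mu_1^\circ\|_{\mathfrak M}\le\frac18$. Since $\varepsilon$ is arbitrary, Lemma 3.6(c), applied with $\mathcal J_\varepsilon'$ and $\psi=0$, proves (C) in cases 1 and 3. In the same way, Lemma 3.6(a) and (b), applied with $\mathcal J_\varepsilon$, give

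$$
\psi(\beta\delta_k)=o(\tau_k),\qquad\sup_{r>0}\min\{\psi(r),\gamma_kr^{-d_1}\delta_k^{-d_2}\}=o(\tau_k).\tag{3.6}
$$

In case 3, we take $\psi(t)=t$ and obtain $\delta_k^p=o(\sigma_k)$.

In cases 1 and 2, (3.6) holds for every profile. If (B) fails, then $\tau_k/\delta_k^s\to0$ along a subsequence. Lemma 3.7, with $r_k=\beta\delta_k$ and $t_k=\tau_k$, contradicts the first relation in (3.6).

If (C′) fails, then $N_k:=\gamma_k\ell_k^{-d_1}\delta_k^{-d_2}/\tau_k\to\infty$ along a subsequence. Along it, the radii $r_k:=\ell_k\min\{N_k^{1/d_1},\ell_k^{-1/2}\}$ satisfy

$$
r_k\to0,\qquad\tau_k/r_k^s=(\ell_k/r_k)^s\to0,\qquad\gamma_kr_k^{-d_1}\delta_k^{-d_2}\ge\tau_k.
$$

Lemma 3.7 with $t_k=\tau_k$ now contradicts the second relation in (3.6).

*Necessity of* (A) *in case 2.* If (A) fails, there is $\varepsilon>0$ with $\gamma_k\delta_k^{-d}>C_0\varepsilon$ along a subsequence. Take $\mu_2^{\mathrm d}=\mu_2^\circ$ and $c_{\mathrm d}=-\varepsilon\chi$. Then $\pi^\circ$ is the only optimal plan between $\mu_1^\circ$ and $\mu_2^\circ$.

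Along a further subsequence, $\mathcal S_k(c_{\mathrm d},\mu_1^\circ)$ converges weakly\* to some $\hat\pi\in\Pi(\mu_1^\circ,\mu_2^\circ)$. Lemma 3.6(c), with $\psi=0$ and $e_k=\varepsilon$, shows that $\hat\pi\ne\pi^\circ$. For the objective $\|\pi-\hat\pi\|_*$, which belongs to $\mathfrak J_2$, we have $v_k\to0$ along this subsequence. Hence $(\hat\pi,\mu_1^\circ)$ is a cluster point of regularized solutions. It is not feasible for (BK), so the parameters are not admissible. ∎

**Corollary 3.9.** *Let $p_*:=d+\frac12+\sqrt{d^2+\frac14}$.*

1. *For $\sigma_k=\gamma_k$, admissibility for $\mathfrak J_1$ is equivalent to (1.1). Such parameters exist if and only if $p>p_*$.*
2. *Assume (3.2). Parameters with $\sigma_k=\gamma_k$ that are admissible for $\mathfrak J_2$ exist if and only if $p\ge p_*$.*
3. *For every $p>d$ and all $(\gamma_k,\delta_k)$ satisfying* (A), *the weights $\sigma_k:=\delta_k^{p-d}+\gamma_k\delta_k^{-d}$ give admissible parameters for $\mathfrak J_1$.*

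*Proof.* For $\sigma_k=\gamma_k$, conditions (B) and (C) become (1.1). They are compatible exactly when $p-d>dp/(p-1)$, that is, when

$$
P(p):=p^2-(2d+1)p+d>0.
$$

The larger root of $P$ is $p_*$, and the smaller one is less than $1$. This proves assertion 1.

For $\sigma_k=\gamma_k$, conditions (B) and (C′) imply $\gamma_k=O\big(\gamma_k^{1/p+d/(p-d)}\big)$. Hence $\frac1p+\frac d{p-d}\le1$, which is equivalent to $P(p)\ge0$. Conversely, if $p\ge p_*$, then $\gamma_k=\delta_k^{p-d}$ satisfies (B) and (C′). It also satisfies (A), since $p_*>2d$. This proves assertion 2.

In assertion 3, (B) is immediate, and (C) follows from $\gamma_k\delta_k^{-d}\le\sigma_k=o(\sigma_k^{1/p})$. ∎

**Remark 3.10.**

- The sufficiency proof gives a recovery sequence for *every* feasible point of (BK). It needs neither uniqueness of the optimal plan nor absolute continuity of a marginal.
- For transport between intervals, $d=2$ and $p_*=(5+\sqrt{17})/2\approx4.56$. With $p=4$, no choice of $\gamma_k$ and $\delta_k$ makes the scheme of [6] converge for all data. With $p=5$, the choice $\gamma_k=\delta_k^3$ works for all objectives in $\mathfrak J_1$.
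- For Lipschitz costs and $\sigma_k=\gamma_k$, Theorem 3.8(3) replaces the threshold $p>p_*$ by $p>d+1$.

## 4 Lower Semicontinuous Objectives

The theorem of [7] needs no continuity of $\mathcal J$. In infinite dimensions, no parameters are admissible for the class of all objectives. To see this, take $\mu_2^{\mathrm d}=\mu_2^\circ$, $c_{\mathrm d}=0$, and the tracking objective $\mathcal J=\|\pi-\pi^\circ\|_{\mathfrak M}$. Regularized plans are absolutely continuous, so $\mathcal J$ equals $2+\delta_k$ on the whole feasible set of $(\mathrm{BK}_k)$. Every $\mu_1\in\mathfrak P(K_1)$ is then optimal for $(\mathrm{BK}_k)$, whereas only $\mu_1^\circ$ is optimal for (BK).

We therefore replace $\mathcal J$ by its Pasch–Hausdorff envelope in the plan (cf. [12, Example 9.11]):

$$
\mathcal J^L(\pi,\mu_1):=\min_{\theta\in\mathcal B}\ \mathcal J(\theta,\mu_1)+L\|\pi-\theta\|_*,\qquad\mathcal B:=\{\theta\ge0:\theta(\Omega)\le1+\rho\}.
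$$

Since $\mathcal B$ is weak\* compact, the minimum is attained and $\mathcal J^L$ is again an objective. Moreover, $\mathcal J^L(\pi,\mu_1)\le\mathcal J(\pi,\mu_1)$ for $\pi\in\mathcal B$. Given $L_k>0$, let $(\widetilde{\mathrm{BK}}_k)$ denote $(\mathrm{BK}_k)$ with $\mathcal J^{L_k}$ in place of $\mathcal J$, and let $\tilde v_k$ be its optimal value.

**Theorem 4.1.** *Assume* (B) *and* (C), *so that $\varepsilon_k:=\eta_k\sigma_k^{-1/p}+\delta_k^s\to0$. Let $L_k\to\infty$ with $L_k\varepsilon_k\to0$. Then, for every objective $\mathcal J$, all weak\* cluster points of solutions to $(\widetilde{\mathrm{BK}}_k)$ solve* (BK). *Furthermore, $\tilde v_k\to v$, and for large $k$,*

$$
\tilde v_k\le v+C(L_k\varepsilon_k)^{p/(p+1)}.\tag{4.1}
$$

*Conversely, if* (B) *or* (C) *fails, there are data for which the assertion on cluster points fails for every sequence $L_k\to\infty$.*

*Proof.* Let $(\pi^*,\mu_1^*)$ solve (BK), and put $t_k:=L_k\varepsilon_k$. Apply Proposition 3.5(1) with $b=\sigma_k^{1/p}t_k^{1/(p+1)}$, and choose $\theta=\pi^*$ in the envelope. This gives

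$$
\tilde v_k\le v+CL_k\Big(\delta_k^s+\frac{\eta_k}b\Big)+\frac{b^p}{p\sigma_k}\le v+C\big(t_k+t_k^{p/(p+1)}\big),
$$

which proves (4.1).

Let $(\pi_k,\mu_{1,k},c_k)$ solve $(\widetilde{\mathrm{BK}}_k)$, and let $\theta_k\in\mathcal B$ attain the envelope at this point. Since $\mathcal J$ is bounded on bounded sets, (4.1) implies

$$
L_k\|\pi_k-\theta_k\|_*+\frac1{p\sigma_k}\|c_k-c_{\mathrm d}\|_W^p\le C
$$

for large $k$. Thus $c_k\to c_{\mathrm d}$ uniformly and $\pi_k-\theta_k\rightharpoonup^*0$. Every cluster point $(\bar\pi,\bar\mu_1)$ is feasible for (BK) by Lemma 3.3(1). Along the corresponding subsequence,

$$
v\le\mathcal J(\bar\pi,\bar\mu_1)\le\liminf\mathcal J(\theta_k,\mu_{1,k})\le\liminf\tilde v_k\le\limsup\tilde v_k\le v.
$$

This proves optimality and, by compactness, the convergence of the values.

If (B) or (C) fails, the proof of Theorem 3.8 shows that the regularized solutions of one of the test problems (3.5) have a nonoptimal cluster point. These objectives are $1$-Lipschitz in $\pi$ with respect to $\|\cdot\|_*$. They therefore coincide with their envelopes on $\mathcal B$ as soon as $L_k\ge1$, and the same cluster point occurs for $(\widetilde{\mathrm{BK}}_k)$. ∎

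**Remark 4.2.** The choice $L_k=\varepsilon_k^{-1/2}$ is always possible and depends on neither $\mathcal J$ nor $\mu_2^{\mathrm d}$. Together with the weights from Corollary 3.9(3), it gives the conclusion of [7, Corollary 2.12] for all data in the infinite-dimensional setting of [6] and for every $p>d$.
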